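\documentclass[10pt, a4paper]{article}

\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Overhearing Beats Perfect Feedback on the\\ Many-Source Gaussian Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the Gaussian multiple access channel with feedback and correlated sources when the number $m$ of sources is large. The sources are full-duplex and overhear one another through independent noises. All gains are known and lie in a fixed positive interval. At a fixed power per source, perfect feedback from the destination in place of overhearing gives a sum rate of only $(\frac12+o(1))\log m$. First, we show that overhearing gives $\frac23\log m-O(1)$ for every such array of gains, even if all inter-source links are weaker than the links to the destination. Second, we show that at fixed power the cut-set bound is tight, to within a constant independent of $m$, for exchangeable sources whose common part holds at least a third of the joint entropy. With equal gains no common part is needed, and it is enough that a single source holds a third. Third, for unit gains and independent messages, we find the sum capacity of linear relaying at every power $P\ge m^{-2}$. With $G=m^2P$, it is $(\log G)^2/(2\log mG)$ to within $\frac12\log(2+\log G)+O(1)$. So $\frac23$ is the exact pre-log of linear relaying on that network. Whether nonlinear relaying can exceed it is left open.
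\end{abstract}

\section{Introduction}

This paper concerns the \emph{multiple access channel with feedback and correlated sources} (MACFCS) of Ong and Motani~\cite{om}. It describes sensors that hold correlated data, overhear one another, and report to one destination. The Gaussian model is defined in \cite{om} for any number of nodes, and strategies are compared there for two sources. Decoding at the sources is found to pay when the inter-source link is strong relative to the links to the destination.

In a large network much more is at stake. Independent transmissions from $m$ sources deliver a power proportional to $m$, and coherent ones a power proportional to $m^2$. At a fixed power per source, the sum capacity therefore lies between $\frac12\log m$ and $\log m$, up to constants. We call the coefficient of $\log m$ the \emph{pre-log}. We ask whether overhearing can lift it above $\frac12$ when no inter-source link is better than the links to the destination by more than a constant factor.

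Decode-forward strategies for this kind of feedback go back to Carleial~\cite{carleial}, and were applied to Gaussian overhearing by Sendonaris \emph{et al.}~\cite{sea}. Full decoding at sources, as in \cite{om}, asks each source to decode the others from conditionally independent inputs. Compress-forward uses independent inputs throughout. Either way some receiver has a useful power of only $O(m)$, and the pre-log for independent sources stays at $\frac12$.

Amplify-forward in large networks was studied by Gastpar and Vetterli~\cite{gv}. El Gamal~\cite{heg} and Liu and Ulukus~\cite{lu} obtained logarithmic growth of the rate in dense sensor networks under a sum power constraint. The scheme in \cite{lu} listens in one slot and beamforms in the next. At a fixed power per source, this again gives a pre-log of at most $\frac12$.

Perfect feedback from the destination does not raise the pre-log either. For equal gains and powers, the code of Kramer~\cite{kramer} is optimal among linear codes~\cite{awkj} and in fact among all codes~\cite{sgk}. Its gain over no feedback is about $\frac12\log\log m$. Kosut \emph{et al.}~\cite{kel} showed, for two users, that an independent copy of the output can be more useful as feedback than the output itself. We are not aware of an earlier scheme with a pre-log above $\frac12$ for independent sources and arbitrary bounded gains.

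\subsection{Channel Model}

The sources are nodes $1,\dots,m$, where $m\ge2$, and the destination is node $0$. At time $t$, node $j$ receives
\begin{equation}\label{eq:model}
Y_{j,t}=\sum_{\substack{i=1\\ i\ne j}}^{m}h_{ji}X_{i,t}+Z_{j,t},\qquad j=0,1,\dots,m,
\end{equation}
where the $Z_{j,t}$ are independent standard Gaussian variables. The gains are known to all nodes, and
\[
0<a\le h_{ji}\le b
\]
for constants $a,b$ that do not depend on $m$. This covers nodes in a bounded region under a path loss law that saturates at short range. We speak of \emph{unit gains} when $a=b=1$. Any network with equal gains reduces to this case by scaling the inputs.

The data are i.i.d.\ copies of a finite-valued vector $S=(S_1,\dots,S_m)$, whose law may depend on $m$. In a code of length $n$, the input $X_{j,t}$ is a function of $S_j^n$ and $Y_j^{t-1}$, and $\sum_t\E X_{j,t}^2\le nP$ for every $j$. The sources are \emph{transmissible} if the destination can recover $S^n$ from $Y_0^n$ with an error probability that tends to zero.

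A \emph{common part} is a variable $S_0$ that is a function of each $S_j$. It may be constant. The sources are \emph{exchangeable} if the law of $(S_0,S_1,\dots,S_m)$ is unchanged by permutations of $1,\dots,m$. For $\Omega\subseteq\{1,\dots,m\}$ we write $S_\Omega=(S_j)_{j\in\Omega}$. Logarithms are natural, and
\[
\C(x)=\tfrac12\log(1+x),\qquad G=m^2P .
\]
The signal power at the destination is at most $b^2G$. So transmissible sources obey the cut-set bound
\begin{equation}\label{eq:cut}
H(S)\le\C(b^2G),
\end{equation}
whose right side is $\log m+O(1)$ at fixed $P$.

\subsection{Results}

In Section~\ref{sec:dest} we give a linear relaying strategy in which only the destination decodes. At fixed $P$, for all gains in $[a,b]$, it carries exchangeable sources of joint entropy $\frac23\log m-O(1)$. It meets \eqref{eq:cut} to within a constant if $H(S_0)\ge\frac13H(S)$. In Section~\ref{sec:src} we let the sources decode as well. For unit gains, this weakens the last condition to $H(S_1)\ge\frac13H(S)$. In Section~\ref{sec:upper} we bound the rate under perfect feedback, and we determine what linear relaying can achieve with unit gains and independent messages. Section~\ref{sec:num} gives numerical values.

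Our converse for the pre-log $\frac23$ covers linear relaying only. For independent sources and unrestricted codes, we show that the pre-log lies in $[\frac23,1]$, and we do not determine it.

\section{Full Decoding at Destination}\label{sec:dest}

\subsection{Distributed Echo Cancellation}\label{sec:idea}

We first describe the idea for unit gains. A source can add its own input to what it receives. It then holds $\tilde Y_{j,t}=\sum_{i=1}^mX_{i,t}+Z_{j,t}$. Let $x_t$ be the sum of the fresh data symbols sent in slot $t$. Its power is of order $m$.

In slot 2, let every source forward $U_{j,2}=g\tilde Y_{j,1}$, with $g$ of order $m^{-1/2}$. The destination receives $mg\,x_1$ with noise of bounded variance, so the signal-to-noise ratio is of order $m^2$. But the sources hear this beam too. It is far stronger than $x_2$. Its noise is also the same at all sources, so it would not average out if they forwarded again. No source can remove the beam, because none knows the noise forwarded by the others.

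We let each source act as if all the others had forwarded what it forwarded itself, and subtract that. In slot 3 it sends
\begin{equation}\label{eq:three}
U_{j,3}=g\big(\tilde Y_{j,2}-mU_{j,2}\big)=g(x_2+Z_{j,2})+g^2\Big(\sum_{i=1}^m Z_{i,1}-mZ_{j,1}\Big).
\end{equation}
The last term is the error in this guess. Its variance $g^4m(m-1)$ is bounded, so the source can afford to send it. The errors sum to zero over $j$, so they never reach the destination. Three slots thus carry two symbols with the full coherent gain.

The step can be repeated until the error, which grows each time, uses up the power. For unequal gains, the right amounts to forward and to subtract come from the stationary law of a Markov chain. This leads to the following theorem.

\begin{thm}\label{thm:main}
For $0<a\le b$ and an integer $k\ge1$ there is a constant $c=c(a,b,k)>0$ with the following property. Let the gains lie in $[a,b]$, let $G\ge1$, and put $\mu=\min\{m,G^{1/k}\}$. For positive $\lambda_1,\dots,\lambda_m$ with sum $1$, put
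\begin{equation}\label{eq:rates}
R_0=\frac{1}{k+1}\,\C(cG),\qquad R_j=\frac{k}{k+1}\,\lambda_j\,\C\Big(\frac{c\mu P}{\lambda_j}\Big),\quad j=1,\dots,m .
\end{equation}
Then sources with a common part $S_0$ are transmissible if
\begin{subequations}\label{eq:sw}
\begin{align}
H(S_\Omega|S_{\Omega^c},S_0)&<\sum_{j\in\Omega}R_j\quad\text{for all nonempty }\Omega\subseteq\{1,\dots,m\},\label{eq:swa}\\
H(S)&<R_0+\sum_{j=1}^mR_j .\label{eq:swb}
\end{align}
\end{subequations}
\end{thm}

\begin{cor}\label{cor:fixed}
Fix $a$, $b$ and $P>0$. There is a constant $c_1$ such that, for every $m$ and all gains in $[a,b]$, exchangeable sources are transmissible if
\[
H(S|S_0)\le\tfrac23\log m-c_1\qquad\text{and}\qquad H(S)\le\log m-c_1 .
\]
\end{cor}

With $S_0$ constant, this gives the pre-log $\frac23$. If $H(S_0)\ge\frac13H(S)$, both conditions follow from $H(S)\le\log m-\frac32c_1$, which matches \eqref{eq:cut} to within a constant. The inter-source gains may all equal $a$ while the gains to the destination all equal $b$. This affects only $c_1$.

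The forwarding step in slot 2 is the one used in \cite{gv,lu}. Subtracting one's own loop-back signal is standard for a single full-duplex relay~\cite{rww}, and interference between relays has been studied for two alternating relays~\cite{rw}. In our scheme the cancellation fails at every single relay and is exact only in the sum.

\subsection{Relay Weights for Unequal Gains}

Set $h_{jj}=a$, and let $\mathbf H=(h_{ji})_{j,i=1}^m$. Let $\mathbf u=(h_{01},\dots,h_{0m})\tp$ and $r=b/a$.

\begin{lem}\label{lem:weights}
Let $\mathbf h$ be a column of $\mathbf H$ and let $g>0$. There are diagonal matrices $\Gamma_t$ and $\Delta_t$, $1\le t\le k$, whose diagonal entries lie in $[gr^{-4k},g]$ and $[0,mbr^{4k}]$ respectively, such that $\mathbf v_t=\Gamma_t\mathbf h$ and $\mathbf w_t=\Gamma_t\mathbf u$ satisfy
\begin{equation}\label{eq:null}
(\mathbf H-\Delta_t)\mathbf v_{t-1}=0,\qquad \mathbf w_t\tp(\mathbf H-\Delta_t)=0,\qquad 2\le t\le k .
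\end{equation}
\end{lem}

\emph{Proof:} Call the ratio of the largest to the smallest entry of a positive vector its \emph{spread}. We arrange that the diagonal of $\Gamma_t$ has largest entry $g$ and spread at most $r^{4(t-1)}$. Take $\Gamma_1=gI$ and $\Delta_1=0$.

Let $t\ge2$ and $\mathbf v=\mathbf v_{t-1}$. The spread of $\mathbf v$ is at most $r^{4t-7}$. Let $\Delta_t$ have the diagonal entries $(\mathbf H\mathbf v)_j/v_j$. These are at most $mbr^{4t-7}$, and the first identity in \eqref{eq:null} holds.

The matrix with $(j,i)$ entry $h_{ji}v_i/(\mathbf H\mathbf v)_j$ is positive and its rows sum to one. So it has a positive stationary law $\pi$. Put $w_j=\pi_j/(\mathbf H\mathbf v)_j$. Stationarity reads
\[
(\mathbf w\tp\mathbf H)_i\,v_i=\pi_i=w_i\,(\mathbf H\mathbf v)_i ,
\]
which says that $\mathbf w\tp(\mathbf H-\Delta_t)=0$. Both $\mathbf w\tp\mathbf H$ and $\mathbf H\mathbf v$ have spread at most $r$. So the same equation shows that $\mathbf w$ has spread at most $r^{4t-5}$. Let the diagonal of $\Gamma_t$ be proportional to $(w_j/u_j)_j$, with largest entry $g$. Its spread is at most $r^{4t-4}$, and $\mathbf w_t$ is a multiple of $\mathbf w$. \done

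\subsection{Combining with Source Coding}

\emph{Proof of Theorem~\ref{thm:main}:} Let $\delta>0$ be a small constant that depends only on $a,b,k$, and put $g^2=\delta\mu/m^2$. Note that $1\le\mu\le m$ and $\mu^k\le G$.

\emph{The frame.} Time is divided into frames of $k+1$ slots, and source $s$ owns a fraction $\lambda_s$ of them. Consider one of its frames. Apply Lemma~\ref{lem:weights} with $\mathbf h$ the $s$th column of $\mathbf H$. Three kinds of signal are superposed.
\begin{itemize}
\item Source $s$ sends data symbols $x_1,\dots,x_k$ in slots $1,\dots,k$, each with power $\delta P/\lambda_s$. We put $x_{k+1}=0$.
\item In slot 1, all sources send the same symbol $x_0$, with power $\delta P$.
\item In slot $t$, source $j$ sends the $j$th entry of a relay vector $\mathbf U_t$.
\end{itemize}
Each source adds $h_{jj}X_{j,t}$ to its received signal. In slot 1 it also removes the known term $x_0\sum_ih_{ji}$. The results form the vector $\tilde{\mathbf Y}_t=\mathbf H\mathbf U_t+x_t\mathbf h+\mathbf Z_t$, where $\mathbf Z_t=(Z_{1,t},\dots,Z_{m,t})\tp$. The relay vectors are
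\begin{equation}\label{eq:rec}
\mathbf U_1=0,\qquad \mathbf U_{t+1}=\Gamma_t\big(\tilde{\mathbf Y}_t-\Delta_t\mathbf U_t\big),\quad 1\le t\le k .
\end{equation}
The matrices are diagonal, so each source uses only its own past signals.

\emph{Power.} By induction and the first identity in \eqref{eq:null}, we have $\mathbf U_{t+1}=x_t\mathbf v_t+\mathbf E_{t+1}$, where
\begin{equation}\label{eq:err}
\mathbf E_1=0,\qquad \mathbf E_{t+1}=\Gamma_t\big((\mathbf H-\Delta_t)\mathbf E_t+\mathbf Z_t\big).
\end{equation}
Let $p_t$ be the largest variance of an entry of $\mathbf E_t$. The absolute values in any row of $\mathbf H-\Delta_t$ sum to at most $Lm$, where $L=b(1+r^{4k})$. Since $\mathbf Z_t$ is independent of $\mathbf E_t$, Minkowski's inequality gives
\[
p_{t+1}\le g^2(L^2m^2p_t+1)=\delta L^2\mu\,p_t+\delta\mu/m^2 .
\]
Take $\delta L^2\le\frac12$. Then by induction $p_{t+1}\le2\delta\mu^t/m^2\le2\delta P$ for $t\le k$.

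Averaged over all frames, an entry of $x_t\mathbf v_t$ has power at most
\[
g^2b^2\sum_{s=1}^m\lambda_s\frac{\delta P}{\lambda_s}\le\delta^2b^2P .
\]
A source's own data symbols have average power at most $\delta P$, and so does $x_0$. Each input is a sum of at most these four terms. Its average power is therefore at most $4(4\delta+\delta^2b^2)P$, which is at most $P/2$ for small $\delta$.

\emph{Channel decoding.} By \eqref{eq:err} and the second identity in \eqref{eq:null}, we have $\mathbf u\tp\mathbf E_{t+1}=\mathbf w_t\tp\mathbf Z_t$. Put $\beta_t=\mathbf u\tp\mathbf v_t$. The destination receives
\begin{subequations}
\begin{align}
Y_{0,1}&=\Big(\sum_{j=1}^mh_{0j}\Big)x_0+h_{0s}x_1+Z_{0,1},\\
Y_{0,t+1}&=\beta_tx_t+h_{0s}x_{t+1}+\mathbf w_t\tp\mathbf Z_t+Z_{0,t+1},\qquad 1\le t\le k.\label{eq:recv}
\end{align}
\end{subequations}
Here $\beta_t^2\ge(mga^2r^{-4k})^2=\delta\mu a^4r^{-8k}$. The noise in \eqref{eq:recv} is Gaussian and independent from frame to frame. Its variance is at most $1+mg^2b^2\le1+\delta b^2$.

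For each $s$ and $t$, let the symbols $x_t$ in the frames of source $s$ form a codeword of a point-to-point Gaussian code. The destination decodes these codewords in the order $t=k,k-1,\dots,0$. It subtracts each one before decoding the next. It sees a signal-to-noise ratio of at least $c\mu P/\lambda_s$ for $t\ge1$, and of at least $cG$ for $t=0$, where
\[
c=\min\Big\{\frac{\delta^2a^4r^{-8k}}{1+\delta b^2},\ \delta a^2\Big\}.
\]
So source $j$ can deliver a message at any rate below $R_j$. At the same time, a message known to all sources can be delivered at any rate below $R_0$.

\emph{Source coding.} The Slepian--Wolf theorem~\cite{sw,cover} states that separately encoded i.i.d.\ sources can be recovered if, for each nonempty set of them, the total rate exceeds the entropy of that set given the rest. Apply it to $S_0,S_1,\dots,S_m$. Sets without $S_0$ give \eqref{eq:swa}, and the full set gives \eqref{eq:swb}. Any other set leaves out some $S_j$, which determines $S_0$. Its condition then follows from \eqref{eq:swa} and $R_0>0$. \done

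\emph{Proof of Corollary~\ref{cor:fixed}:} By enlarging $c_1$ we may assume $G\ge1$. Take $k=2$ and $\lambda_j=1/m$, so that $\mu=m\min\{1,\sqrt P\}$. Then $R_j=R/m$ for $j\ge1$, where
\begin{equation}\label{eq:fixed}
R\ge\tfrac23\log m-O(1),\qquad R_0\ge\tfrac13\log m-O(1).
\end{equation}
By exchangeability, the terms $H(S_i|S_0,\dots,S_{i-1})$, $1\le i\le m$, do not increase with $i$. They sum to $H(S|S_0)$, and the last $|\Omega|$ of them sum to $H(S_\Omega|S_{\Omega^c},S_0)$. Hence $H(S_\Omega|S_{\Omega^c},S_0)\le\frac{|\Omega|}{m}H(S|S_0)$, and \eqref{eq:sw} holds if $c_1$ is large enough. \done

\section{Full Decoding at Sources}\label{sec:src}

The symbol $x_0$ can carry only what all sources know. Correlated sources need not have a common part, but they can acquire one by decoding each other. This is the idea of full decoding at sources in \cite{om}. For many terminals, the exchange is the communication for omniscience of Csisz\'ar and Narayan~\cite{cn}. With unit gains, every source hears the same beam as the destination. The exchange can then itself use the coherent gain.

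\begin{thm}\label{thm:src}
Fix $P>0$. There is a constant $c_2$ such that, for every $m$, exchangeable sources are transmissible over the network with unit gains if
\[
H(S|S_1)\le\tfrac23\log m-c_2\qquad\text{and}\qquad H(S)\le\log m-c_2 .
\]
\end{thm}

In particular, \eqref{eq:cut} is tight on this network, to within a constant independent of $m$, for all exchangeable sources with $H(S_1)\ge\frac13H(S)$.

\emph{Proof of Theorem~\ref{thm:src}:} We may again assume $G\ge1$. Use the frames above with $k=2$ and $\lambda_j=1/m$, and choose rates $R/m$ and $R_0$ slightly below \eqref{eq:rates} so that \eqref{eq:fixed} holds. Every row of $\mathbf H$ now equals $\mathbf u\tp$. So $\tilde Y_{j,t+1}$ is given by \eqref{eq:recv} with $Z_{j,t+1}$ in place of $Z_{0,t+1}$, and the noise variance is unchanged. Each source can therefore decode all $m$ messages of rate $R/m$.

Split the data into $B$ blocks and the channel uses into $B+1$ blocks. In channel block $\ell\le B$, source $j$ sends a random bin index of its $\ell$th data block as its message. In channel block $\ell+1$, the symbols $x_0$ carry an independent random bin index of the whole $\ell$th block of $S$. Each source computes this index from its own estimate of that block. The loss from the extra block vanishes as $B$ grows.

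By the usual union bound for random binning, every source recovers the block if
\begin{equation}\label{eq:omni}
H(S_\Omega|S_{\Omega^c})<|\Omega|R/m\quad\text{for all }\Omega\text{ with }1\le|\Omega|\le m-1 .
\end{equation}
The destination recovers it if, in addition, $H(S)<R+R_0$. The terms $H(S_i|S_1,\dots,S_{i-1})$, $2\le i\le m$, do not increase with $i$. So the left side of \eqref{eq:omni} is at most $\frac{|\Omega|}{m-1}H(S|S_1)$. Both conditions now follow from \eqref{eq:fixed} if $c_2$ is large enough.

It remains to check the power, since after a decoding error the sources may use different codewords for $x_0$. By the linearity of \eqref{eq:rec}, this adds to each input a signal whose power is bounded independently of the block length. It happens with vanishing probability, and the power was at most $P/2$ without it. So the constraint holds for long blocks. \done

\section{Upper Bounds}\label{sec:upper}

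\subsection{A Sampling Bound}

The inputs of a small random sample of sources give a good estimate of the sum of all inputs. Yet revealing what the sample knows removes only a small fraction of the information. This is a form of the dependence balance argument of Hekstra and Willems~\cite{hw}, which was applied to Gaussian channels in \cite{tu,sgk}. The version below holds for all codes and allows a listener with an arbitrary noise level.

\begin{lem}\label{lem:sample}
Let $M_1,\dots,M_m$ be independent, each finite-valued or a standard Gaussian vector. Let $\nu>0$ and $\gamma\in\{0,1\}$. Put
\[
A_t=\sum_{j=1}^mX_{j,t},\qquad V_t=A_t+N_t,\qquad \tilde Y_{j,t}=\gamma A_t+Z_{j,t},
\]
where $N_t\sim\mathcal N(0,1/\nu)$ and $Z_{j,t}\sim\mathcal N(0,1)$ are independent of each other and of the $M_j$. Suppose that $X_{j,t}$ is a function of $(M_j,\tilde Y_j^{t-1},V^{t-1})$ and that $\sum_{j,t}\E X_{j,t}^2\le nmP$. Then for $0<\epsilon<1$,
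\[
h(V^n)-h(N^n)\le\frac{n}{1-\epsilon}\,\C\Big(\frac{(\nu+\gamma m)mP}{\epsilon}\Big).
\]
\end{lem}

\emph{Proof:} For $\Omega\subseteq\{1,\dots,m\}$, define
\[
\Phi(\Omega)=h(V^n,\tilde Y_\Omega^n|M_\Omega)-h(N^n,Z_\Omega^n).
\]
Expand this over $t$ by the chain rule. Each term is finite, and it is nonnegative because the noise at time $t$ is independent of $A_t$ and of the past. So $\Phi\ge0$. For $j\notin\Omega$, the independence of $M_j$ and $M_\Omega$ gives
\[
\Phi(\Omega\cup\{j\})-\Phi(\Omega)=h(\tilde Y_j^n|M_j,V^n,\tilde Y_\Omega^n,M_\Omega)-I(M_j;V^n,\tilde Y_\Omega^n,M_\Omega)-h(Z_j^n).
\]
This increment does not increase when $\Omega$ grows.

Let $\Omega$ contain each source independently with probability $\epsilon$, and add its elements in increasing order. The increment from $j$ is at least $\Phi(\{1,\dots,j\})-\Phi(\{1,\dots,j-1\})$. Therefore
\begin{equation}\label{eq:lower}
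\E_\Omega\Phi(\Omega)\ge\Phi(\emptyset)+\epsilon\big(\Phi(\{1,\dots,m\})-\Phi(\emptyset)\big)\ge(1-\epsilon)\Phi(\emptyset).
\end{equation}

For an upper bound, put $\hat A_t=\epsilon^{-1}\sum_{j\in\Omega}X_{j,t}$. This is a function of $(M_\Omega,\tilde Y_\Omega^{t-1},V^{t-1})$. The chain rule and the maximum entropy property of the Gaussian law give
\[
\Phi(\Omega)\le\sum_{t=1}^n\C\big((\nu+\gamma|\Omega|)\,\E(A_t-\hat A_t)^2\big).
\]
Averaging over $\Omega$ gives $\E_\Omega\E(A_t-\hat A_t)^2=\frac{1-\epsilon}{\epsilon}\sum_j\E X_{j,t}^2$. Since $\C$ is concave, $\E_\Omega\Phi(\Omega)\le n\,\C((\nu+\gamma m)mP/\epsilon)$. As $\Phi(\emptyset)=h(V^n)-h(N^n)$, the lemma follows from \eqref{eq:lower}. \done

For $x\ge1$, take $\epsilon=1/(2+\log x)$. Then $\C(x/\epsilon)\le\frac12\log(2x(2+\log x))\le1+\log x$, and $1/(1-\epsilon)=1+1/(1+\log x)$. Hence
\begin{equation}\label{eq:psi}
\frac{\C(x/\epsilon)}{1-\epsilon}\le\psi(x):=\tfrac12\log x+\tfrac12\log(2+\log x)+2 .
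\end{equation}

\subsection{Perfect Feedback}

We first record the benchmark. For independent messages it follows from \cite{sgk}. We derive it here so as to include a common part.

\begin{prop}\label{prop:fb}
Suppose that each source receives $Y_0^{t-1}$ in place of $Y_j^{t-1}$. Let $S_j=(S_0,J_j)$, where $S_0,J_1,\dots,J_m$ are independent. If the sources are transmissible, then $H(S|S_0)\le\psi(\max\{1,mb^2P\})$.
\end{prop}

At fixed $P$, this bound is $\frac12\log m+\frac12\log\log m+O(1)$ for large $m$. By Corollary~\ref{cor:fixed}, overhearing exceeds it by at least $(\frac16-o(1))\log m$. To approach the cut-set bound with perfect feedback, about half of the entropy of these sources must be common. With overhearing a third suffices.

\emph{Proof of Proposition~\ref{prop:fb}:} Fano's inequality gives $nH(S|S_0)\le h(Y_0^n|S_0^n)-h(Z_0^n)+o(n)$. For each value of $S_0^n$, apply Lemma~\ref{lem:sample} to the inputs $h_{0j}X_{j,t}$, with $M_j=J_j^n$, $\gamma=0$ and $\nu=1$. The bound is concave in the power, whose average over $S_0^n$ is at most $b^2P$. Now use \eqref{eq:psi}. \done

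\subsection{Linear Relaying}

Consider unit gains and independent uniform messages $M_1,\dots,M_m$. Following El Gamal \emph{et al.}~\cite{emz}, we say that a code uses \emph{linear relaying} if
\begin{equation}\label{eq:lin}
X_{j,t}=D_{j,t}(M_j)+\sum_{\tau<t}f_j(t,\tau)\,Y_{j,\tau}.
\end{equation}
The encoders $D_j$ and the decoder are arbitrary. The real coefficients $f_j(t,\tau)$ may differ between sources and vary in time, and the memory is unlimited. The channel code of Section~\ref{sec:dest}, with $x_0=0$, is of this kind. Let $C_{\mathrm{lin}}$ be the supremum of the sum rates achievable with such codes.

\begin{thm}\label{thm:lin}
There is an absolute constant $c_3$ such that, for unit gains, all $m\ge2$ and all $G=m^2P\ge1$,
\[
\Lambda-c_3\le C_{\mathrm{lin}}\le\Lambda+\tfrac12\log(2+\log G)+c_3,\qquad\text{where}\quad\Lambda=\frac{(\log G)^2}{2\log(mG)} .
\]
The lower bound is achieved with equal rates for all sources.
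\end{thm}

For $P=m^{\alpha-2}$ with $\alpha>0$, the pre-log of linear relaying is thus exactly $\alpha^2/(2+2\alpha)$. Fixed power is the case $\alpha=2$, which gives $\frac23$. When $\alpha$ is an integer, Theorem~\ref{thm:main} with $k=\alpha$ and $\lambda_j=1/m$ achieves $\Lambda-O(1)$ for all gains in $[a,b]$. At these powers, equal gains are therefore a worst case for the pre-log of linear relaying.

\emph{Proof of Theorem~\ref{thm:lin}:} Put $\phi=\log G/\log(mG)$, so that $\Lambda=\frac\phi2\log G$.

\emph{Converse.} Fix a code of the form \eqref{eq:lin} and of length $n$. Let $K$ be the covariance matrix of $A^n$, where $A_t=\sum_jX_{j,t}$. The power constraints give $\operatorname{tr}K\le nG$. Since $Z_0^n$ is independent of $A^n$ and of the messages,
\begin{equation}\label{eq:det1}
I(M_1,\dots,M_m;Y_0^n)\le\tfrac12\log\det(I+K).
\end{equation}

Replace the vectors $D_j(M_j)$ by independent centered Gaussian vectors with the same covariances. All inputs are linear in these vectors and in the noises. So $K$ is unchanged and no power increases. Apply Lemma~\ref{lem:sample} to the new system, with $\gamma=1$ and $\nu=m$. This is allowed because source $j$ can compute $Y_{j,t}=\tilde Y_{j,t}-X_{j,t}$. The inputs do not use $V$, so $N^n$ is independent of the Gaussian vector $A^n$. With \eqref{eq:psi} we get
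\begin{equation}\label{eq:detm}
\tfrac12\log\det(I+mK)\le n\,\psi(2G).
\end{equation}

Since $\phi\log m=(1-\phi)\log G$, every $z>0$ satisfies $\log z=\phi\log(mz)+(1-\phi)\log(z/G)$. It follows that for all $z\ge0$,
\[
\log(1+z)\le\log2+\phi\log(1+mz)+z/G .
\]
Sum this over the eigenvalues of $K$, and use \eqref{eq:det1}, \eqref{eq:detm} and Fano's inequality. We obtain $C_{\mathrm{lin}}\le\phi\,\psi(2G)+\frac12(1+\log2)$, which gives the upper bound.

\emph{Achievability.} If $G\le48$, then $\Lambda$ is bounded and there is nothing to prove. Otherwise put $G'=G/48$ and $\phi'=\log G'/\log(mG')$. Use frames of $\ell$ slots, and put
\[
q=\lfloor\phi'\ell\rfloor,\qquad \rho=m^{q/(2\ell-2q)} .
\]
Then $1\le\rho^2\le G'$.

Any $\ell$ positive numbers with product one are the singular values of a real lower triangular matrix with unit diagonal. This is the geometric mean decomposition~\cite{jhl}. Let $T$ be such a matrix, with $q$ singular values equal to $\sqrt m$ and $\ell-q$ equal to $1/\rho$. Then $F=(I-T^{-1})/m$ is strictly lower triangular. In operator norm,
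\[
\|F\|\le2\rho/m,\qquad\|FT\|=\|T-I\|/m\le2/\sqrt m .
\]

Write the signals of a frame as vectors in $\mathbb R^\ell$. Source $j$ sends $X_j=D_j+F(Y_j+X_j)$. Solving for $X_j$ puts this in the form \eqref{eq:lin}. Let $x=\sum_jD_j$ and $\bar Z=\frac1m\sum_{j\ge1}Z_j$. Summing over $j$ gives $A=x+mF(A+\bar Z)$, that is, $A+\bar Z=T(x+\bar Z)$. Hence
\[
X_j=D_j+FT(x+\bar Z)+F(Z_j-\bar Z),\qquad Y_0=Tx+(T-I)\bar Z+Z_0 .
\]

Let $D_j$ carry one code symbol of power $P'=P/30$ along each of the $q$ leading right singular vectors of $T$. We may take all codebooks to have mean zero. The power of source $j$ is then at most
\[
3\Big(P'+\frac4m\Big(mP'+\frac1m\Big)+\frac{4\rho^2}{m^2}\Big)\le15P'+\frac{24G'}{m^2}=P .
\]

The destination projects $Y_0$ on the $q$ leading left singular vectors. Over many frames, each projection is a memoryless Gaussian multiple access channel with gain $\sqrt m$ and noise variance at most $5$. Each supports equal rates with any sum below $\C(m^2P'/5)=\C(G/150)$. Letting $\ell$ grow gives $C_{\mathrm{lin}}\ge\phi'\,\C(G/150)$. Finally, $\phi-\phi'\le\log48/\log(mG)$, so this is at least $\Lambda-\frac12\log48-\frac12\log150$. \done

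\section{Numerical Computations}\label{sec:num}

The constants above were not optimized. To see the actual size of the gain, we evaluate the three-slot scheme of Section~\ref{sec:idea} for unit gains, $P=1$ and independent messages.

Each source sends independent zero-mean data symbols of power $Q$ in slots 1 and 2. By \eqref{eq:three}, its energy per frame is
\[
2Q+2g^2(mQ+1)+g^4m(m-1).
\]
For $g^2=1/(2m)$ and $Q=0.9$, this is at most $3$ when $m\ge15$. The destination decodes the messages in $x_2$ from slot 3. It subtracts them from slot 2 and then decodes those in $x_1$. Both times the signal-to-noise ratio is $m^3g^2Q/(1+mg^2)=0.3m^2$. The sum rate is $\frac23\C(0.3m^2)$.

With perfect feedback, the sum capacity is $\C(m\beta)$, where $\beta\in[1,m]$ solves $(1+m\beta)^{m-1}=(1+\beta(m-\beta))^m$~\cite{kramer,sgk}. Table~\ref{tab:rates} compares the two.

\begin{table}[h]
\centering
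\begin{tabular}{c|cccc}
$m$ & No cooperation & Perfect feedback & Three-slot overhearing & Bound \eqref{eq:cut}\\ \hline
$10^2$ & 3.33 & 4.64 & 3.85 & 6.64\\
$10^4$ & 6.64 & 8.42 & 8.28 & 13.29\\
$10^5$ & 8.30 & 10.22 & 10.49 & 16.61\\
$10^6$ & 9.97 & 11.99 & 12.71 & 19.93
\end{tabular}
\caption{Sum rates in bits per channel use, for unit gains and $P=1$.}
\label{tab:rates}
\end{table}

The scheme already improves on no cooperation with a hundred sources. It overtakes perfect feedback only between $10^4$ and $10^5$ sources, and its lead then grows without bound.

\end{document}
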